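# Sharp bounds on the length of confidence intervals for Lipschitz convex functions of multinomial weights, with an application to general-purpose intervals for the entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bax and Ouimet obtain confidence intervals for a strictly convex function of the weights of a distribution on $d+1$ points by optimizing the function over Pearson's confidence set. We study how much shorter a possibly randomized interval can be if it has coverage $1-\alpha>1/2$ at every weight vector. Consider the hardest function that is 1-Lipschitz in total variation, and $n\ge d$ observations. At the worst weight vector, the order $\sqrt{d/n}$ of their intervals cannot be improved. On average over the simplex, the optimal order is $d/n+n^{-1/2}$. One function, built from a linear code and independent of $n$, forces both dimension-dependent terms. When $d\ll n\ll d^2$, the optimal average excess of either one-sided bound is $(1-\alpha+o(1))\,d/(2en)$. We also consider methods that are valid for all continuous strictly convex functions and evaluate the function at $e^{o(d)}$ points. For the negative entropy and $d\ll n\ll (d/\log d)^2$, their optimal average length is $(1-\alpha+o(1))\,d/n$.

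## 1. Introduction

How precisely can one number be inferred from a sample whose distribution has many unknown parameters? Let $X_1,\dots,X_n$ be i.i.d. with $P(X_j=i)=p_i$ for $1\le i\le d+1$, and let $\hat p$ be the vector of observed frequencies. For a known strictly convex function $f$, Bax and Ouimet (2023) bound $f(p)$ by the infimum and the supremum of $f$ over

$$\Big\{q:\ n\sum_{i=1}^{d+1}\frac{(\hat p_i-q_i)^2}{q_i}\le \chi^2_{d,1-\alpha}\Big\}.\tag{1.1}$$

Their coverage theorem uses a corrected level and requires in particular $n\ge(d+1)^4$. In their examples, the negative entropy and a quadratic form, they drop the correction. The set (1.1) spends $d$ degrees of freedom on a scalar target, so one may suspect that the interval is too long by a factor $\sqrt d$.

We measure this loss for the hardest convex function that is Lipschitz in total variation. At the worst $p$, only a constant factor can be gained, however large $n$ is. Averaged over $p$, the length can be reduced from order $\sqrt{d/n}$ to order $d/n+n^{-1/2}$, and no further. When $d\ll n\ll d^2$, we find the exact constant for each one-sided bound. The two-sided constant is found under a further restriction: the method must work for every function in the class and evaluate it at subexponentially many points. For such methods, valid without the Lipschitz assumption, we also find the exact constant for the entropy when $d\ll n\ll(d/\log d)^2$.

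The closest lower bounds that we know concern the worst parameter. For the $\ell^1$ distance to a known distribution, the minimax error has order $\sqrt{d/(n\log n)}$ when $n\geq d$ and $\log n\asymp\log d$ (Jiao et al., 2018). In a Gaussian model, Blanchard et al. (2018) find the worst separation rate $\sqrt{d/n}$ for convex hypotheses, and a rate involving $d/n$ for rounded ones, both up to powers of $\log d$. For functionals of smoothness $r$, without convexity, the rate $(d/n)^{r/2}$ is obtained from bump functions that depend on $n$; see Koltchinskii and Li (2023) and the references there. Guigues et al. (2017) prove a lower bound of order $n^{-1/2}$ for intervals for the value of a stochastic program. Our lower bounds lose no logarithm, and the main ones hold on average over the whole simplex. This criterion was used for confidence regions by Malloy et al. (2020). We have not found the average rate or the constants in the literature.

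Several tools are borrowed. In-sample and hold-out bounds on an optimal value are classical (Mak et al., 1999; Guigues et al., 2017); what we add is their average-case analysis and optimality. That noise hides a code of large dual distance is a known principle (see, e.g., Haramaty et al., 2018). The one-sided constants use the soft covering argument of Wyner (1975) and Han and Verdú (1993). Section 3 combines the length identity of Pratt (1961) with an oracle argument in the style of Nemirovski and Yudin (1983), and adapts a bound of Anderson (1969).

Section 2 states the results for unrestricted intervals, and Section 3 treats general-purpose methods and the entropy. The proofs are in Appendix A, and the estimates they use are in Appendix B.

## 2. Definitions and theoretical results

Put $k=d+1$, $\mathcal S=\{p\in[0,1]^k:\sum_i p_i=1\}$, $u=(1/k,\dots,1/k)$ and $\|x\|=\frac12\sum_i|x_i|$. Interior points are those with positive coordinates. Let $N$ be the count vector, and set

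$$\hat p_n=\frac Nn,\qquad \tilde p_n=\frac{N+\mathbf 1}{n+k}.$$

We write $P_p,E_p$ when $p$ is fixed, and $\mathbb P,\mathbb E$ when $p$ is first drawn uniformly from $\mathcal S$. Under $\mathbb P$, all count vectors are equally likely. Given $N$, the vector $p$ is then Dirichlet$(N+\mathbf 1)$, with mean $\tilde p_n$.

Let $\mathcal G_d$ be the class of continuous strictly convex functions on $\mathcal S$, and let $\mathcal F_d$ consist of its members that satisfy

$$|f(p)-f(q)|\le\|p-q\|.\tag{2.1}$$

Positive definite quadratic forms lie in $\mathcal F_d$ after scaling. The negative entropy lies only in $\mathcal G_d$. A vector $a$ *supports* $f$ at $q$ if $\langle a,\cdot\rangle\le f$ on $\mathcal S$, with equality at $q$. Such a vector exists at every interior $q$, and (2.1) then gives $\operatorname{osc}(a):=\max_i a_i-\min_i a_i\le1$.

Fix $\alpha\in(0,1/2)$. A *confidence interval* for $f$ is a possibly randomized, possibly empty interval $I$ with $P_p(f(p)\in I)\ge1-\alpha$ for all $p\in\mathcal S$. Upper and lower confidence bounds $U$ and $L$ are defined in the same way. We study

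$$\ell_{\max}=\sup_{f\in\mathcal F_d}\inf_I\sup_pE_p|I|,\qquad \ell_{\rm av}=\sup_{f\in\mathcal F_d}\inf_I\mathbb E|I|,$$

$$\ell^+=\sup_{f\in\mathcal F_d}\inf_U\mathbb E\,(U-f(p))_+,\qquad \ell^-=\sup_{f\in\mathcal F_d}\inf_L\mathbb E\,(f(p)-L)_+ .$$

The procedure may thus be tailored to $f$. In asymptotic statements, $n=n_d$ and $d\to\infty$.

**Remark 2.1.** For $f\in\mathcal F_d$, the Cauchy–Schwarz inequality shows that the interval from (1.1) has length at most $(\chi^2_{d,1-\alpha}/n)^{1/2}=O(\sqrt{d/n})$. This order is attained on average when $n/d\to\infty$. Indeed, for any set $B$ of cells and $t=c\sqrt{d/n}$ with $c$ small, the vector $q_i=\hat p_i\{1+t(1_B(i)-\hat p(B))\}$ lies in the closure of (1.1).

For $f(p)=p(B)$ with $|B|=\lfloor k/2\rfloor$, which is a uniform limit of members of $\mathcal F_d$, we have $f(q)-f(\hat p)=t\,\hat p(B)\hat p(B^c)$. For the negative entropy and $B=\{i:k\hat p_i>1\}$, convexity gives

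$$f(q)-f(\hat p)\ge t\,(\log2)\,\hat p(B^c)\,\hat p\{i:k\hat p_i>2\}.$$

Both right-hand sides have order $t$ with probability tending to one, by Lemma B.3(b).

We begin with a shorter interval. Write $n=n_1+n_2$ with $n_1\geq 0$ and $n_2\ge1$. Let $a$ support $f$ at $\tilde p_{n_1}$, computed from the first $n_1$ observations. For $z>0$, set

$$L=\frac1{n_2}\sum_{j>n_1}a_{X_j}-\frac{z\operatorname{osc}(a)}{\sqrt{n_2}},\qquad U=f(\hat p_n)+\frac z{\sqrt n}.\tag{2.2}$$

With the convention $\hat p_0=\hat p_1$, define

$$b^+(n)=\mathbb Ef(\hat p_n)-\mathbb Ef(p),\qquad b^-(n)=\mathbb Ef(p)-\mathbb Ef(\tilde p_n).$$

**Proposition 2.2 (Non-asymptotic upper bounds).** *Let $f\in\mathcal F_d$. For every $p$, each of the events $\{L>f(p)\}$ and $\{U<f(p)\}$ has probability at most $e^{-2z^2}$. Moreover,*

$$\mathbb E(U-f(p))_+\le b^+(n)+\frac{z+1}{\sqrt n},\qquad \mathbb E(f(p)-L)_+\le b^-(n_1)+\frac{z+1}{\sqrt{n_2}},\tag{2.3}$$

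*and*

$$\mathbb E(U-L)_+\le\frac d{n_1+k}+\frac{2(z+1)}{\sqrt{n_2}},\qquad \sup_pE_p(U-L)_+\le5\sqrt{\frac k{n_1+k}}+\frac{2(z+1)}{\sqrt{n_2}}.\tag{2.4}$$

Next comes an example that is hard at many sample sizes at once. Let $m=\lfloor k/2\rfloor$. For a subgroup $\mathcal C$ of $\{\pm1\}^m$, let $\mathcal C^\perp$ be the family of sets $S\subseteq\{1,\dots,m\}$ such that $\prod_{i\in S}\sigma_i=1$ for all $\sigma\in\mathcal C$. For a fixed $\delta\in(0,1]$, assume that

$$|\mathcal C|\le2^{m/2},\qquad |S|\ge\delta m\ \text{ for every nonempty }S\in\mathcal C^\perp.\tag{2.5}$$

The Gilbert–Varshamov bound for linear codes provides such subgroups with $\delta=1/10$ for all large $m$. Define

$$f_{\mathcal C}(p)=\frac14\max_{\sigma\in\mathcal C}\sum_{i=1}^m\sigma_i(p_{2i-1}-p_{2i})+\frac14\sum_{i=1}^kp_i^2 .$$

Each of the two terms is convex and $\frac12$-Lipschitz, and the second is strictly convex, so $f_{\mathcal C}\in\mathcal F_d$.

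**Proposition 2.3 (One hard function).** *There are $c>0$ and $d_0$, depending only on $\alpha$ and $\delta$, such that if $d\ge d_0$ and (2.5) holds, then every confidence interval for $f_{\mathcal C}$ has the following properties.*

*(a) If $n\ge d$, then $E_p|I|\ge c\sqrt{d/n}$ for some $p$ with $\min_ip_i\ge1/(2k)$.*

*(b) If $d\le n\le cd^2$, then $\mathbb E|I|\ge c\,d/n$.*

Part (a) uses coverage only on $\{p:\min_ip_i\ge1/(2k)\}$. It therefore applies to the interior weights and large samples considered by Bax and Ouimet. The two propositions lead to the optimal orders.

**Theorem 2.4 (Optimal orders).** *For all $n\ge d\ge1$, up to constant factors depending only on $\alpha$,*

$$\ell_{\max}\asymp\sqrt{\frac dn},\qquad \ell_{\rm av}\asymp\frac dn+\frac1{\sqrt n}.$$

*In particular, $\ell_{\rm av}=O(n^{-1/2})$ if and only if $d^2=O(n)$.*

A finer construction gives the constants.

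**Theorem 2.5 (Exact one-sided constants).** *If $n/d\to\infty$ and $n/d^2\to0$, then*

$$\ell^+\sim\ell^-\sim(1-\alpha)\,\frac d{2en}.$$

By Lemma B.2(c), the average bias of $f(\hat p_n)$ is asymptotically at most $d/(2en)$ on $\mathcal F_d$. For the hardest function, an upper confidence bound must therefore keep essentially all of this bias.

**Remark 2.6.** The factor $1-\alpha$ is attained by randomization. Without it, (2.2) attains $d/(2en)$ with coverage tending to one. For two-sided intervals in the same range, the proof gives

$$\frac{1-2\alpha}{2e}-o(1)\le\frac nd\,\ell_{\rm av}\le\frac{1-\alpha}e+o(1).$$

We do not determine the constant for $\ell_{\rm av}$.

## 3. Application to general-purpose intervals and the entropy

### 3.1. Description of the problem

An attraction of (1.1) is that one recipe serves every strictly convex function. Off-the-shelf bias corrections have the same appeal (Ma and Ying, 2022). We now ask what this generality costs when coverage must be guaranteed and the number of evaluations is limited.

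Let $\mathcal H$ be $\mathcal F_d$ or $\mathcal G_d$. A *general-purpose method for $\mathcal H$ with budget $Q$* is a possibly randomized algorithm that receives the sample and accesses $f$ only through at most $Q$ adaptively chosen queries. A query at $q\in\mathcal S$ returns $f(q)$ and, if $q$ is interior, a supporting vector at $q$. For every $f\in\mathcal H$, the output must be a confidence interval for $f$.

**Remark 3.1.** The restriction matters. Estimators designed for the entropy have error of order $d/(n\log n)+(\log d)/\sqrt n$ (Jiao et al., 2015; Wu and Yang, 2016). They give intervals of length $o(d/n)$ when $d\ll n\ll(d/\log d)^2$.

### 3.2. Solution to the problem

The next result applies to individual smooth functions. Its lower bound is $1-\alpha$ times twice the usual second-order expression for the plug-in bias.

**Proposition 3.2.** *Let $\phi$ be continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $\phi''>0$ and*

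$$\beta(\phi):=\int_0^\infty v\,\phi''(v)e^{-v}\,dv<\infty .$$

*Let $f(p)=k^{-1}\sum_i\phi(kp_i)$, up to an additive constant. Suppose that $n/d\to\infty$ and $\log Q=o(d)$. Then every general-purpose method for $\mathcal G_d$ with budget $Q$ satisfies, on input $f$,*

$$\mathbb E|I|\ge(1-\alpha-o(1))\,\beta(\phi)\,\frac dn .$$

*If $0\le\phi'\le1$, the same holds for methods for $\mathcal F_d$.*

This bound is attained in the two cases of main interest.

**Theorem 3.3 (Exact two-sided constants).** *Suppose that $n/d\to\infty$.*

*(a) On the input $f(p)=\sum_ip_i\log p_i$, every general-purpose method for $\mathcal G_d$ with $\log Q=o(d)$ has*

$$\mathbb E|I|\ge(1-\alpha-o(1))\,\frac dn .$$

*If $n=o(d^2/\log^2d)$, some such method attains this bound asymptotically.*

*(b) Every general-purpose method for $\mathcal F_d$ with $\log Q=o(d)$ has*

$$\sup_{f\in\mathcal F_d}\mathbb E|I|\ge(1-\alpha-o(1))\,\frac d{en}.$$

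*If $n=o(d^2)$, a method with $Q=2$ attains this bound asymptotically.*

By Remark 2.1, when $d\ll n\ll(d/\log d)^2$, the average length of the entropy interval from (1.1) can thus be divided by a factor of order at least $\sqrt{n/d}$, while keeping validity for every continuous strictly convex function. The method in (a) uses many queries and is not meant as a practical algorithm.

## Appendix A. Proofs

Since $N$ is sufficient, in lower bounds we regard every procedure as a randomized function of $N$.

**Proof of Proposition 2.2.** Changing one observation changes $f(\hat p_n)$ by at most $1/n$, and $E_pf(\hat p_n)\ge f(p)$ by Jensen's inequality. McDiarmid's inequality gives the coverage of $U$. The Efron–Stein inequality bounds the variance of $f(\hat p_n)$ by $1/n$, so

$$E_p(U-f(p))_+\le E_pf(\hat p_n)-f(p)+\frac{z+1}{\sqrt n}.\tag{A.1}$$

Given the first $n_1$ observations, the average in $L$ has mean $\langle a,p\rangle\le f(p)$. Hoeffding's inequality gives the coverage of $L$, and bounding the variance gives

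$$E_p(f(p)-L)_+\le f(p)-E_p\langle a,p\rangle+\frac{(z+1)E_p\operatorname{osc}(a)}{\sqrt{n_2}}.\tag{A.2}$$

These two facts about $L$ hold for every $f\in\mathcal G_d$. Since $\tilde p_{n_1}$ is the posterior mean,

$$\mathbb E\langle a,p\rangle=\mathbb E\langle a,\tilde p_{n_1}\rangle=\mathbb Ef(\tilde p_{n_1}).$$

This proves (2.3). Lemma B.2(a,b) then gives the first bound in (2.4).

For the second bound, we have $E_p\|\hat p_l-p\|\le\min\{1,\frac12\sqrt{k/l}\}$. Put $r=\sqrt{k/(n_1+k)}$. Then $E_p\|\hat p_n-p\|\le2r$ and $E_p\|\tilde p_{n_1}-p\|\le r/2+r^2\le3r/2$. Insert these bounds in (A.1) and (A.2), using $f(p)-\langle a,p\rangle\le2\|p-\tilde p_{n_1}\|$. ∎

**Proof of Proposition 2.3.** Write $f=f_{\mathcal C}$ and $M_i=N_{2i-1}+N_{2i}$. For a uniformly random $\varepsilon\in\{\pm1\}^m$, Hoeffding's inequality and (2.5) give

$$P\Big(\max_{\sigma\in\mathcal C}\langle\sigma,\varepsilon\rangle>0.9m\Big)\le2^{m/2}e^{-0.405m}\le e^{-m/20}.\tag{A.3}$$

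*Part (a).* Let $\gamma=\{\delta m/(4en)\}^{1/2}<1/2$. Let $p^\varepsilon$ have entries $(1+\gamma\varepsilon_i)/k$ and $(1-\gamma\varepsilon_i)/k$ on the $i$th pair, and $1/k$ on the last cell if $k$ is odd. The value $f(p^\varepsilon)$ is constant on each coset of $\mathcal C$. By (A.3), its value on some coset is at least $\gamma m/(20k)$ below its value on $\mathcal C$.

The law of $M=(M_i)$ does not depend on $\varepsilon$. Given $M$, the counts $N_{2i-1}$ are independent binomials. Write their mass functions as $P_i^{\varepsilon_i}=R_i(1+\varepsilon_ih_i)$, where $R_i=(P_i^++P_i^-)/2$. Under $R_i$, the function $h_i$ has mean zero and variance

$$v_i=\sum\frac{(P_i^+-P_i^-)^2}{2(P_i^++P_i^-)}\le\sum\Big(\sqrt{P_i^+}-\sqrt{P_i^-}\Big)^2=2\{1-(1-\gamma^2)^{M_i/2}\}\le2M_i\gamma^2 .$$

If $\varepsilon$ is uniform on a coset, the counts have density $\sum_{S\in\mathcal C^\perp}\pm\prod_{i\in S}h_i$ with respect to $\prod_iR_i$. The chi-square divergence from this product is

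$$\sum_{\emptyset\ne S\in\mathcal C^\perp}\prod_{i\in S}v_i\le e^{-\delta m}\prod_i(1+ev_i)\le e^{-\delta m+2en\gamma^2}=e^{-\delta m/2}.$$

Hence any two coset mixtures are within $e^{-\delta m/4}$ in total variation. Under the mixture over $\mathcal C$, the interval contains both values of $f$ found above with probability at least $1-2\alpha-e^{-\delta m/4}$. This proves (a).

*Part (b).* Let $\sigma\in\{\pm1\}^m$ act on $p$ and on $N$ by swapping the two entries of the $i$th pair when $\sigma_i=-1$. This action preserves the joint law of $(p,N)$, and $f$ is invariant under $\mathcal C$. Write $\bar h$ for the average of a function $h$ over all $2^m$ swaps. Put $t=m^2/(n+k)$, so that $d^2/(12n)\le t\le m/2$.

*Step 1: a contraction inequality.* We claim that if $h$ is square integrable, invariant under $\mathcal C$, and $\bar h=0$, then

$$\mathbb E\big[\mathbb E(h(p)\mid N)^2\big]\le e^{-2\delta^2t}\,\mathbb E[h(p)^2].\tag{A.4}$$

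Condition on $M$ and on the sums $w_i=p_{2i-1}+p_{2i}$. The ratios $V_i=p_{2i-1}/w_i$ are then independent and uniform on $[0,1]$, and $N_{2i-1}$ is Binomial$(M_i,V_i)$ given these ratios. The operator

$$\psi\mapsto E[E(\psi(V_i)\mid N_{2i-1})\mid V_i]$$

is self-adjoint. By the beta and binomial moment formulas, it sends $v^j$ to $\lambda_jv^j$ plus terms of lower degree, where

$$\lambda_j=\prod_{l=0}^{j-1}\frac{M_i-l}{M_i+2+l}.$$

Its eigenfunctions are therefore the Legendre polynomials on $[0,1]$, as in Diaconis et al. (2008). We have $0\le\lambda_j\le M_i/(M_i+2)$ for $j\ge1$.

Expand $h$ in products of these polynomials. A swap multiplies the polynomial of degree $j$ by $(-1)^j$. In every product that occurs, the set $S$ of coordinates with odd degree is thus a nonempty member of $\mathcal C^\perp$. By the Cauchy–Schwarz inequality, the corresponding eigenvalue is at most

$$\exp\Big(-\sum_{i\in S}\frac2{M_i+2}\Big)\le\exp\Big(-\frac{2|S|^2}{n+k}\Big)\le e^{-2\delta^2t}.$$

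This proves (A.4) with conditioning on $(N,w)$, and Jensen's inequality removes $w$.

*Step 2: a reference statistic.* Let $T(N)=\mathbb E(\bar f(p)\mid N)$, which is invariant under all swaps. Lemma B.1 gives $\mathbb E(\bar f(p)-T)^2\le4/(n+k)$. The same lemma and (A.4) give

$$\mathbb E(f-\bar f)^2\le\frac{16}{n+k}+e^{-2\delta^2t}\,\mathbb E(f-\bar f)^2 .$$

Once $e^{-2\delta^2t}\le1/2$, it follows that

$$\mathbb E(f(p)-T)^2\le\frac{72}{n+k}.\tag{A.5}$$

*Step 3: a second prior.* Let $\sigma^*$ be the almost surely unique maximizer in the definition of $f(p)$, and set

$$D(p)=\{i:\ \sigma_i^*(p_{2i-1}-p_{2i})\le-1/(40k)\}.$$

This set is unchanged when an element of $\mathcal C$ acts on $p$. The signs of the differences are independent and uniform. By (A.3), with probability tending to one, at least $m/20$ of them disagree with $\sigma^*$. Writing $p$ as a normalized vector of independent exponentials shows that the fraction of pairs with $k|p_{2i-1}-p_{2i}|<1/40$ tends to $1-e^{-1/40}<1/40$. Hence $\mathbb P(|D(p)|\ge m/40)\to1$ as $m\to\infty$.

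Let $j=\lfloor\delta^2t/40\rfloor\le m/80$. If $|D(p)|\ge m/40$, let $\sigma$ swap a uniformly chosen $j$-subset of $D(p)$. Otherwise let $\sigma$ be the identity. Given $p$, this choice is made independently of $N$; call its law $K(\cdot\mid p)$. Put $(p',N')=(\sigma p,\sigma N)$. Given $p'$, the vector $N'$ is Multinomial$(n,p')$, and $T(N')=T(N)$. On the event $|D(p)|\ge m/40$,

$$f(p')\ge f(p)+\Delta,\qquad \Delta:=\frac j{80k}.$$

The density of $p'$ with respect to the uniform law is $W(p)=\sum_\sigma K(\sigma\mid\sigma p)$. It is invariant under $\mathcal C$, it satisfies $\bar W=1$, and

$$W\le1+\binom mj\Big/\binom{\lceil m/40\rceil}j\le1+80^j\le1+e^{\delta^2t}.$$

Thus $\mathbb E(W-1)^2\le e^{\delta^2t}$. The law of $N'$ has density $\mathbb E(W\mid N)$ with respect to that of $N$. By (A.4), their chi-square divergence is at most $e^{-\delta^2t}$.

*Step 4: conclusion.* Here $o(1)$ refers to $t\to\infty$, which forces $m\to\infty$. By (A.5), $\mathbb P(|f(p)-T|>\Delta/3)=O_\delta(1/t)$. With data $N$, the interval therefore meets $(-\infty,T+\Delta/3]$ with probability at least $1-\alpha-o(1)$. With data $N'$, it meets $[T+2\Delta/3,\infty)$ with probability at least $1-\alpha-o(1)$. By Step 3, the latter also holds with data $N$. Consequently,

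$$\mathbb P(|I|\ge\Delta/3)\ge1-2\alpha-o(1).$$

If $n\le cd^2$ with $c$ small, then $t$ is large and $\Delta$ is at least a constant multiple of $d/n$. This proves (b). ∎

**Proof of Theorem 2.4.** For the upper bounds, use (2.4) with $n_1=\lfloor n/2\rfloor$ and $2e^{-2z^2}=\alpha$.

We next show that $\ell_{\max}\ge\ell_{\rm av}\ge c'n^{-1/2}$. Take $|B|=\lfloor k/2\rfloor$ and $f(p)=\frac12p(B)+\epsilon\sum_ip_i^2$, with $\epsilon>0$ arbitrarily small. The beta variable $p(B)$ lies in $[1/4,3/4]$ with probability bounded below uniformly in $k$. For such a $p$, rescale the weights on $B$ and on $B^c$ to obtain $q$ with $q(B)=p(B)+c_1/\sqrt n$. Then $\chi^2(q\,\|\,p)\le16c_1^2/(3n)$. For small $c_1$, the two sample laws are within $(1-2\alpha)/2$ in total variation. So $I$ contains both $f(p)$ and $f(q)$ with $P_p$-probability at least $(1-2\alpha)/2$, which proves the claim.

The claim gives both lower bounds when $d$ is bounded, and the bound for $\ell_{\rm av}$ when $n>cd^2$. Proposition 2.3 with $\delta=1/10$ covers the remaining cases. ∎

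**Proof of Theorem 2.5.** *Upper bounds.* Let $t=d^2/n\to\infty$ and choose

$$n_2=\lceil nt^{-1/2}\rceil,\qquad z=t^{1/8}.\tag{A.6}$$

Then $n_1\sim n$ and $(z+1)/\sqrt{n_2}=o(d/n)$. By (2.3) and Lemma B.2(c), each average excess is at most $(1+o(1))d/(2en)$, uniformly in $f$. With probability $\alpha-3e^{-2z^2}$, independently of the sample, report instead $U=-\infty$, $L=+\infty$, or the empty interval, as appropriate. Coverage remains at least $1-\alpha$, and the cost is multiplied by $1-\alpha+o(1)$.

*Lower bounds.* We will construct a sparse set $A$ that the sample cannot distinguish from the whole parameter space. We then change a smooth function off $A$, using either its tangent planes on $A$ or a convex envelope of its values on $A$.

Use $s,\Gamma,x,y$ from Lemma B.3. Fix $h\in(0,1/4)$ and put

$$J=[1,1+h],\qquad\mu=\int_Je^{-v}dv,\qquad\kappa=\frac{1-h}h,\qquad\Delta=\frac{(1/2-2h)\kappa\mu}s .$$

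Choose $\phi\in C^2(\mathbb R)$ with $0<\phi'<1$ and $\phi''>0$ everywhere, and $\phi''\ge\kappa$ on $J$. This is possible because $\kappa h<1$. Let

$$\Phi(x)=\sum_i\phi(x_i),\qquad D(v,w)=\phi(v)-\phi(w)-\phi'(w)(v-w),$$

and put $D^*(v,w)=\min\{D(v,w),D(w,v)\}$. By the integral form of Taylor's remainder, $D^*(v,w)$ increases when the interval between $v$ and $w$ is enlarged.

Let $\operatorname{pr}$ be the projection onto $J$, applied coordinatewise to vectors. On $J$, define the measure

$$\nu=\delta_1+\delta_{1+h}+\rho\,dv,\qquad\rho=e^{h-1/2}\sqrt{s/(2\pi)} .$$

Let $\mathcal Z$ be a Poisson process on $J^k$ with intensity $\nu^{\otimes k}$, counted with multiplicity and independent of everything else.

*Step 1: a typical $x$ is far from $\mathcal Z$.* For $z\in J$, put $D_J(z,v)=\inf\{D^*(q,v):\operatorname{pr}(q)=z\}$. By monotonicity,

$$D_J(z,v)\ge\frac\kappa2(z-\operatorname{pr}(v))^2 .$$

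If $v\notin J$ and $z\ne\operatorname{pr}(v)$, we also have $D_J(z,v)\ge D^*(\operatorname{pr}(v),v)>0$. Hence the function

$$H_d(v)=\int\exp\{-sD_J(z,v)/\kappa\}\,\nu(dz)$$

is at most $2+\rho\sqrt{2\pi/s}\le3$. Along any sequence $v_d\to v$, its upper limit is at most $e^{h-1/2}$ if $v$ is interior to $J$, and at most $1$ if $v\notin J$.

By Lemma B.3(c), for regular $x$, the expected number of points $z\in\mathcal Z$ with $\sum_iD_J(z_i,x_i)\le k\Delta$ is at most

$$e^{sk\Delta/\kappa}\prod_iH_d(x_i)\le\exp\big[k\{(1/2-2h)\mu-(1/2-h)\mu+o(1)\}\big]\to0 .$$

So, with probability tending to one,

$$\sum_iD_J(z_i,x_i)>k\Delta\quad\text{for all }z\in\mathcal Z.\tag{A.7}$$

*Step 2: adding $Z=\operatorname{pr}(x)$ to $\mathcal Z$ cannot be detected.* Given $N$, the vector $Z$ has a product density $g_N(z)=\prod_ig_{y_i}(z_i)$ with respect to $\nu^{\otimes k}$. Each factor is at most $1$ at the two atoms. In the interior of $J$,

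$$g_{y_i}(v)=\frac s\rho\,\frac{e^{-sv}(sv)^{N_i}}{N_i!}.$$

Poisson probabilities with mean $sv\ge s$ are $O(s^{-1/2})$, so the factors are uniformly bounded.

Suppose that $y_i\to v$. If $v\notin J$, then $Z_i$ is an endpoint of $J$ with conditional probability tending to one, so $\limsup \mathbb E[g_{y_i}(Z_i)^{2h}\mid N]\le1$. If $v$ is interior to $J$, the local limit theorem for gamma densities shows that $g_{y_i}(Z_i)$ converges in conditional law to $e^{1/2-h}v^{-1/2}e^{-G^2/2}$, where $G$ is standard normal. In that case,

$$\mathbb E[g_{y_i}(Z_i)^{2h}\mid N]\to e^{h-2h^2}v^{-h}(1+2h)^{-1/2}\le e^{-h^2}.$$

By Lemma B.3(c), for regular $y$,

$$\mathbb E[g_N(Z)^{2h}\mid N]\le\exp[-k\{h^2\mu-o(1)\}].$$

Thus $g_N(Z)\to0$ in probability.

Let $\mathcal Z'=\mathcal Z+\delta_Z$ and $W=\sum_{z\in\mathcal Z}g_N(z)$. For bounded measurable $\Psi$, the Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives

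$$\mathbb E\,\Psi(N,\mathcal Z')=\mathbb E\int\Psi(N,\mathcal Z+\delta_z)g_N(z)\,\nu^{\otimes k}(dz)=\mathbb E[\Psi(N,\mathcal Z)W].$$

Split the sum $W$ according to whether $g_N(z)>\epsilon$. Given $N$, the large terms have total mean $\mathbb P(g_N(Z)>\epsilon\mid N)$. The sum of the others has the complementary mean and variance at most $\epsilon$. Therefore

$$\mathbb E|W-1|\le\sqrt\epsilon+2\,\mathbb P(g_N(Z)>\epsilon).$$

Since $\epsilon>0$ is arbitrary, the laws of $(N,\mathcal Z')$ and $(N,\mathcal Z)$ are within $o(1)$ in total variation.

*Step 3: fixing the configuration.* Let $T=\mathbb E(\Phi(x)\mid N)/k$. Since $\phi$ is 1-Lipschitz,

$$\operatorname{Var}(\Phi(x)/k\mid N)\le\frac1{k^2}\sum_i\frac{y_i}s=\frac1{n+k}=\operatorname{Var}\Gamma .$$

As $n=o(d^2)$, with probability tending to one,

$$|\Phi(x)/k-T|+|\Gamma-1|\le h\Delta.\tag{A.8}$$

By Step 2 and the independence of $N$ and $\mathcal Z$, the expected total variation distance between the law of $N$ given $\mathcal Z'$ and the law of $N$ tends to zero. The laws of $\mathcal Z$ and $\mathcal Z'$ are also within $o(1)$. By Markov's inequality, we can thus fix a nonempty configuration $\zeta$ such that $\mathbb P'=\mathbb P(\cdot\mid\mathcal Z'=\zeta)$ has the following properties.

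1. The laws of $N$ under $\mathbb P'$ and $\mathbb P$ are within $o(1)$.
2. Under $\mathbb P'$, we have $\operatorname{pr}(x)\in\zeta$, and (A.8) holds with probability $1-o(1)$.
3. Under $\mathbb P$, (A.7) holds for $\zeta$ with probability $1-o(1)$.

The process $\mathcal Z'$ is a function of $(p,\Gamma,\mathcal Z)$. So under $\mathbb P'$, the vector $N$ is still Multinomial$(n,p)$ given $p$.

*Step 4: the hard functions.* Let $A=\{q\in\mathbb R^k:\operatorname{pr}(q)\in\zeta\}$ and define

$$\Phi^+(x)=\sup_{q\in A}\{\Phi(q)+\langle\nabla\Phi(q),x-q\rangle\},\qquad\Phi^-(x)=\sup_{a\in[0,1]^k}\inf_{q\in A}\{\Phi(q)+\langle a,x-q\rangle\}.$$

Both are finite-valued suprema of affine functions with slopes in $[0,1]^k$. We have $\Phi^+\le\Phi\le\Phi^-$, with equality on $A$. More precisely, taking $a=\nabla\Phi(x)$ in the second formula,

$$\Phi(x)-\Phi^+(x)=\inf_{q\in A}\sum_iD(x_i,q_i),\qquad\Phi^-(x)-\Phi(x)\ge\inf_{q\in A}\sum_iD(q_i,x_i).$$

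Both differences are at least $k\Delta$ when (A.7) holds for $\zeta$. Set

$$f^\pm(p)=k^{-1}\{(1-h)\Phi^\pm(kp)+h\Phi(kp)\}.$$

The restrictions of these functions to $\mathcal S$ belong to $\mathcal F_d$, and $|f^\pm(p)-f^\pm(x/k)|\le|\Gamma-1|$. Hence, with probability $1-o(1)$,

$$|f^\pm(p)-T|\le h\Delta\quad\text{under }\mathbb P',\qquad\pm\{T-f^\pm(p)\}\ge(1-2h)\Delta\quad\text{under }\mathbb P.$$

Let $U$ be any upper confidence bound for $f^+$. Then $U\ge T-h\Delta$ with probability at least $1-\alpha-o(1)$ under $\mathbb P'$. By property 1, the same holds under $\mathbb P$. It follows that

$$\mathbb E(U-f^+(p))_+\ge(1-\alpha-o(1))(1-3h)\Delta .$$

The symmetric argument applies to lower confidence bounds for $f^-$. Finally, $1/s\sim d/n$, and $\kappa\mu\to1/e$ as $h\downarrow0$. This proves the theorem.

For Remark 2.6, apply the argument to the upper endpoint of an interval for $f^+$ and intersect with the coverage event. This gives $\mathbb P(|I|\ge(1-3h)\Delta)\ge1-2\alpha-o(1)$. ∎

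**Proof of Proposition 3.2.** Use $s,\Gamma,x,y$ from Lemma B.3. Define $D$ and $D^*$ from $\phi$ as above, with $D(v,0)=\lim_{w\downarrow0}D(v,w)$. For interior $p$ and $q\in\mathcal S$, put

$$\bar D(p,q)=k^{-1}\sum_iD^*(kp_i,kq_i).$$

This is continuous in $q$. Fix $0<b<\beta(\phi)/2$ and let $\Delta=b/s$.

*Step 1: no query comes close to $p$.* We claim that for some $c>0$, all large $d$, and every $N$ for which $y$ is regular,

$$\sup_{q\in\mathcal S}\mathbb P(\bar D(p,q)\le\Delta\mid N)\le e^{-ck}.\tag{A.9}$$

Let $\eta=2/\sqrt{n+k}=o(s^{-1/2})$. The event $|\Gamma-1|\le\eta$ is independent of $(p,N)$ and has probability at least $3/4$. On this event,

$$D^*(kp_i,w)\ge D_d(x_i,w):=\inf_{|\gamma-1|\le\eta}D^*(x_i/\gamma,w).$$

For $\theta>0$, define

$$\psi_d(v)=\log\sup_{w\ge0}E\exp\{-\theta sD_d(\xi,w)\}\le0,$$

where $s\xi$ is a gamma variable with shape $sv$.

Take any sequences $v_d\to v>0$ and $w_d\ge0$. Along a subsequence, $\sqrt s(w_d-v_d)\to\tau\in[-\infty,\infty]$. By the central limit theorem and Taylor's formula, $sD_d(\xi,w_d)$ converges in law to $\phi''(v)(\sqrt v\,G-\tau)^2/2$, where $G$ is standard normal. For infinite $\tau$, the limit is $+\infty$ by the monotonicity of $D^*$. The Laplace transform of the limit is largest at $\tau=0$, so

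$$\limsup\psi_d(v_d)\le-\tfrac12\log\{1+\theta v\phi''(v)\}.$$

By Markov's inequality and Lemma B.3(a,c), the left side of (A.9) is at most

$$\frac43\exp\Big[k\Big\{\theta b-\frac12\int_0^\infty\log\{1+\theta v\phi''(v)\}e^{-v}dv+o(1)\Big\}\Big].$$

The integral divided by $\theta$ increases to $\beta(\phi)>2b$ as $\theta\downarrow0$. A small fixed $\theta$ proves (A.9).

*Step 2: changing $f$ near $p$.* Let $\Lambda_q$ be the tangent affine function of $f$ at an interior point $q$. For interior $p$, set

$$f_p^+=\max(f,\Lambda_p+\Delta),\qquad f_p^-=\sup_{q\text{ interior}}\big\{\Lambda_q-(\Delta-f(p)+\Lambda_q(p))_+\big\}.$$

Then $f_p^\pm(p)=f(p)\pm\Delta$. Both functions are convex, and they satisfy (2.1) if $0\le\phi'\le1$. They are continuous, because a finite lower semicontinuous convex function on a simplex is continuous (Rockafellar, 1970, Theorem 10.2).

If $q$ is interior and $\bar D(p,q)>\Delta$, then $f(q)-\Lambda_p(q)>\Delta$ and $f(p)-\Lambda_q(p)>\Delta$. Hence $f_p^\pm(q)=f(q)$. By continuity, $f_p^\pm=f$ on the whole relatively open set $\{q:\bar D(p,q)>\Delta\}$. For $|v|<\Delta$, let

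$$f_{p,v}=(1-|v|/\Delta)f+(|v|/\Delta)f_p^{\pm},$$

where the sign is that of $v$. This function belongs to the relevant class, agrees with $f$ on the same set, and has value $f(p)+v$ at $p$.

*Step 3: conclusion.* Run the method on $f$, with output $I$. Its queries are conditionally independent of $p$ given $N$. Let $\mathcal B$ be the event that some query $q$ has $\bar D(p,q)\le\Delta$. By (A.9), $\mathbb P(\mathcal B)\le o(1)+Qe^{-ck}=o(1)$.

Outside $\mathcal B$, the run on $f_{p,v}$ with the same sample and randomness is identical. Coverage for $f_{p,v}$ at $p$ therefore gives

$$P_p(f(p)+v\in I)\ge1-\alpha-P_p(\mathcal B).$$

Integrating over $p$ and $v\in(-\Delta,\Delta)$ yields $\mathbb E|I|\ge(1-\alpha-o(1))\,2b/s$. Let $b\uparrow\beta(\phi)/2$. ∎

**Proof of Theorem 3.3.** For the lower bound in (a), take $\phi(v)=v\log v$, which has $\beta(\phi)=1$. For the lower bound in (b), take $\phi$ from the proof of Theorem 2.5. It has $\kappa\mu\le\beta(\phi)\le1/e$, and $\kappa\mu\to1/e$ as $h\downarrow0$. The upper bound in (b) is attained by the randomized interval $[L,U]$ from that proof, which uses two queries.

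It remains to construct the method in (a). Let $t=d^2/(n\log^2d)\to\infty$, choose $n_2$ and $z$ by (A.6), and put $r=\lceil z\sqrt n\rceil$. Then $r\log n=o(d)$. Keep $L$ from (2.2), which is valid for all $f\in\mathcal G_d$, and set

$$U'=\max\{f(q):\ q\in\mathcal S,\ nq\in\mathbb Z^k,\ \|q-\hat p_n\|\le r/n\}.$$

These vectors arise by moving at most $r$ observations. So $Q\le k^{2r}+1=e^{o(d)}$.

To check coverage, we may restrict to the support of $p$. Let $a'$ support $f$ at $p$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical and true distribution functions of $a'_{X_j}$ are uniformly within $r/n$ with probability at least $1-2e^{-2r^2/n}$. On this event, move the $r$ observations with the smallest values of $a'_{X_j}$ to a cell that maximizes $a'$, and call the resulting frequencies $q$. The law of $a'_X$ under $q$ stochastically dominates its law under $p$. Thus

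$$U'\ge f(q)\ge\langle a',q\rangle\ge\langle a',p\rangle=f(p).$$

The interval $[L,U']$ therefore fails with probability at most $3e^{-2z^2}$.

For the negative entropy, moving one observation changes $f$ by at most $\log(en)/n$. The vector $a=\log\tilde p_{n_1}$ used in $L$ has $\operatorname{osc}(a)\le\log n$. The arguments for (A.1) and (A.2) give

$$\mathbb E(U'-L)_+\le b^+(n)+b^-(n_1)+\frac{(r+\sqrt n)\log(en)}n+\frac{(z+1)\log n}{\sqrt{n_2}}.$$

The last two terms are $o(d/n)$. The first two sum to at most $(1+o(1))d/n$ by Lemma B.2(a,d). Randomizing as in the proof of Theorem 2.5 supplies the factor $1-\alpha$. ∎

## Appendix B. Moment estimates

This appendix collects the facts about the uniform prior that are used above.

**Lemma B.1.** *Let $f$ be convex and satisfy (2.1). Then $\operatorname{Var}(f(p)\mid N)\le4/(n+k)$. If $f(u)=0$, then $f$ extends to a positively homogeneous convex function $F$ on $\mathbb R^k$ with $|F(v)-F(w)|\le2\sum_i|v_i-w_i|$.*

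*Proof.* We may assume $f(u)=0$. A vector $a$ supporting $f$ at an interior point $q$ has $\operatorname{osc}(a)\le1$ and $|\langle a,q\rangle|\le1$, so $|a_i|\le2$. Let $F$ be the supremum of all these linear functions.

Given $N$, write $p=\xi/\sum_i\xi_i$, where the $\xi_i$ are independent gamma variables with shapes $N_i+1$. Their sum is independent of $p$, so $E(F(\xi)\mid p)=(n+k)f(p)$. By the Efron–Stein inequality,

$$(n+k)^2\operatorname{Var}(f(p)\mid N)\le\operatorname{Var}F(\xi)\le4\sum_i(N_i+1)=4(n+k).\qquad∎$$

**Lemma B.2.** *Let $f\in\mathcal G_d$.*

*(a) The sequences $b^\pm(n)$ are nonnegative and nonincreasing.*

*(b) If $f\in\mathcal F_d$, then $b^+(n)+b^-(n)\le d/(n+k)$.*

*(c) If $n/d\to\infty$, then $b^\pm(n)\le(1+o(1))\,d/(2en)$, uniformly over $f\in\mathcal F_d$.*

*(d) If $n/d\to\infty$ and $f$ is the negative entropy, then $b^+(n)+b^-(n)\le(1+o(1))\,d/n$.*

*Proof.* Under $\mathbb P$, the sequence $\hat p_n$ is a reverse martingale and $\tilde p_n$ is a martingale, both with limit $p$. Jensen's inequality gives (a). Part (b) follows from

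$$\|\hat p_n-\tilde p_n\|=\frac k{n+k}\|\hat p_n-u\|\le\frac d{n+k}.$$

For (c), assume $f(u)=0$ and take $F$ from Lemma B.1. Fix $\epsilon\in(0,1)$. Let $\xi_1,\dots,\xi_k$ be independent exponentials with mean $\lambda=(1-\epsilon)n/k$, and let $G_i=\lfloor\xi_i\rfloor$. The fractional part of $\xi_i$ is independent of $G_i$ and has mean $\theta=1/2+O(1/\lambda)$. With independent uniform $V_i\in[0,1]$, put $R_i=\lfloor\xi_i-\theta+V_i\rfloor$. Then $E(\xi\mid G)=G+\theta\mathbf 1$ and $E(R+\theta\mathbf 1\mid\xi)=\xi$, so

$$EF(G+\theta\mathbf 1)\le EF(\xi)\le EF(R+\theta\mathbf 1).\tag{B.1}$$

We have $R_i\ge-1$ and $P(R_i=-1)\le1/\lambda$. For $j\ge1$,

$$P(R_i\ge j)=e^{-j/\lambda}Ee^{(V_i-\theta)/\lambda}=P(G_i\ge j)\{1+O(\lambda^{-2})\}.$$

Under the quantile coupling, $E|R_i-G_i|=O(1/\lambda)$. The three terms of (B.1) therefore differ by $O(k/\lambda)$.

Let $M=\sum_iG_i$. Given $M=l$, the vector $G$ is uniform on count vectors of total $l$. Define

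$$w_l=\frac{l+k\theta}{k\lambda}P(M=l),\qquad\check p_l=\frac{l\hat p_l+k\theta u}{l+k\theta}.$$

Then $\sum_lw_l=1$. Since $EF(\xi)=k\lambda\,\mathbb Ef(p)$, homogeneity gives

$$\sum_lw_l\{\mathbb Ef(\check p_l)-\mathbb Ef(p)\}=O(\lambda^{-2}).$$

Also,

$$(l+k\theta)\|\hat p_l-\check p_l\|=k\theta\|\hat p_l-u\|,\qquad(l+k\theta)\|\tilde p_l-\check p_l\|\le k(1-\theta)\|\hat p_l-u\|.$$

It follows that

$$\sum_lw_l\,b^\pm(l)\le\frac{1+o(1)}{2\lambda}\sum_lP(M=l)\,\mathbb E\|\hat p_l-u\|+O(\lambda^{-2}).$$

Now

$$\mathbb E\|p-u\|=k\int_{1/k}^1(1-v)^{k-1}dv=(1-1/k)^k\le1/e,$$

so $\mathbb E\|\hat p_l-u\|\le\min\{1,\,1/e+\sqrt{k/l}\}$. Since $M/(k\lambda)\to1$ in $L^1$, the last sum over $l$ is at most $1/e+o(1)$, and $\sum_{l\le n}w_l\to1$. Part (a) gives $b^\pm(n)\le(1+o(1))/(2e\lambda)$. Let $\epsilon\downarrow0$.

For (d), put $y=k\tilde p_n$ and $s=(n+k)/k$. Then $\hat p_n-\tilde p_n=(y-\mathbf 1)/n$, $\sum_iy_i=k$ and $y_i\ge1/s$. Bounding relative entropy by chi-square divergence, we obtain

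$$f(\hat p_n)-f(\tilde p_n)=\frac1n\sum_i(y_i-1)\log y_i+\mathrm{KL}(\hat p_n\|\tilde p_n)\le\frac1n\sum_i(y_i-1)\log y_i+\frac{k\sqrt s}{n^2}\sum_iy_i^{-1/2}.$$

Write $p=\xi/\sum_i\xi_i$ with independent standard exponentials, so that $y_i=\mathbb E(\xi_i\mid N)$. The functions $(v-1)\log v$ and $v^{-1/2}$ are convex, with standard exponential means $1$ and $\sqrt\pi$. Jensen's inequality bounds the expectation of the last display by $k/n+\sqrt{\pi s}\,k^2/n^2\sim d/n$. ∎

**Lemma B.3.** *Suppose that $n/d\to\infty$. Let $(n+k)\Gamma$ be a gamma variable with shape $n+k$, independent of $p$ and the sample. Put*

$$s=\frac{n+k}k,\qquad x=k\Gamma p,\qquad y=k\tilde p_n .$$

*(a) Given $N$, the variables $sx_i$ are independent gamma variables with shapes $sy_i=N_i+1$.*

*(b) There is a sequence $\epsilon_d\to0$ such that, with probability tending to one, the empirical distributions of the coordinates of $x$ and of $y$ are within Lévy distance $\epsilon_d$ of the standard exponential law. Call vectors in $(0,\infty)^k$ with this property regular.*

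*(c) Let $\psi_d:(0,\infty)\to[-\infty,C]$ for a constant $C$, and let $\psi$ be integrable against $e^{-v}dv$. Suppose that, for almost every $v>0$, we have $\limsup\psi_d(v_d)\le\psi(v)$ whenever $v_d\to v$. Then, uniformly over regular $w$,*

$$\frac1k\sum_i\psi_d(w_i)\le\int_0^\infty\psi(v)e^{-v}dv+o(1).$$

When (c) is applied to $y$, we may take $\psi_d=-\infty$ off the lattice $s^{-1}\mathbb N$.

*Proof.* Part (a) is the gamma representation of the Dirichlet posterior.

For (b), the vector $kp$ is distributed as a vector of independent standard exponentials divided by their average. The law of large numbers and $\Gamma\to1$ give the claim for $x$. By (a), $\mathbb E\,k^{-1}\sum_i(x_i-y_i)^2=1/s\to0$, which gives the claim for $y$.

For (c), take any sequence of regular vectors. Their empirical quantile functions converge pointwise on $(0,1)$ to the exponential quantile function. Compose them with $\psi_d$ and apply the reverse Fatou lemma. ∎
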